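# NEWTON'S METHOD IN COMPLEX BANACH SPACES WHEN THE FIRST VARIATION IS NOT ONE TO ONE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $Y$ and $Z$ be complex Banach spaces, let $S$ be the sphere $\|y-y_0\|<a$ in $Y$, and let $T$ be an operator on $S$ into $Z$ with first variation $\delta T(y;h)$. Newton's method for the equation

$$T(y)=0\tag{1.1}$$

is the iteration

$$y_{i+1}=y_i+h_i,\qquad \delta T(y_i;h_i)=-T(y_i).\tag{1.2}$$

Stein [**9**] observed that in the complex case a bound on the operator can replace the usual bound on its second variation. We shall examine how far such a condition can be relaxed. Our hypotheses, in which $M$ and $B$ are positive constants, are the following:

(i) $T$ is analytic (Fréchet differentiable) on $S$;

(ii) $\|T(y)-\delta T(y_0;y-y_0)\|\le M$ on $S$;

(iii) for each $z$ in $Z$ there is an $h$ with $\delta T(y_0;h)=z$ and $\|h\|\le B\|z\|$.

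We put $\theta=BM/a$.

Stein assumes also that $\delta T(y_0;h)$ is one to one, and his inequality (2.4) requires $\theta<1/16$. As printed, his $M$ is a bound for $T$ itself. Cauchy's inequality then gives $\theta\ge1$ unless $Z=\{0\}$, so the printed hypotheses cannot be met. His argument is valid, however, with $M$ as in (ii), and we read his theorem in this way.

In the one to one case the best constant for solvability is known. Earle and Hamilton [**4**] proved that an analytic map of an open sphere into a smaller concentric sphere has a fixed point. Hence (1.1) has a solution whenever $\theta<1$, and this solution satisfies

$$\|\bar y-y_0\|\le BM.\tag{1.3}$$

The function $T(y)=y-1$ on the unit disc shows that $1$ cannot be increased. Further quantitative results for analytic maps of a sphere into its own space are due to Harris [**6**] and to Bracci, Levenshtein, Reich and Shoikhet [**3**]. The constant $1$ remains valid whenever $h$ in (iii) can be chosen linearly in $z$, for example when $Y$ is a Hilbert space.

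For a variation which is only onto, the available tools are Graves's theorem [**5**], its extension to covering maps by Arutyunov [**1**], and the majorant theorem of Zubelevich [**10**]. For Newton's method in this setting see Polyak and Tremba [**8**]. These results do not use analyticity. The majorant theorem, combined with the derivative bound of Lemma 2.1 below, yields solvability up to $\theta=0.350\ldots$. Since it gives the same constant whether or not the variation is one to one, one might expect the constant of Earle and Hamilton to carry over as well.

We show that more than half of that constant is lost. Let $\theta^*$ be the supremum of the values of $\theta$ for which (i)–(iii) imply, in all complex Banach spaces, that (1.1) has a solution in $S$. We prove that

$$\theta_0=\frac23\left(\frac92\right)^{1/5}e^{-\pi/5}=0.4804\ldots\ \le\ \theta^*\ \le\ 0.493,\tag{1.4}$$

and we construct a single equation with one parameter whose threshold of solvability is exactly $\theta^*$. Two related constants are determined exactly. A solution satisfying (1.3) is guaranteed in all spaces if and only if $\theta\le1/\sqrt8$. For $Z=c_0$ the threshold of solvability is $1/2$, and beyond it even a quadratic operator may be bounded away from zero on the whole space.

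We do not evaluate $\theta^*$ more closely than in (1.4), and we do not decide the case $Z=c_0$, $\theta=1/2$.

**2. Convergence theorem.** Define the increasing function

$$k(t)=4t\quad(0\le t\le\tfrac12),\qquad k(t)=\frac1{1-t}\quad(\tfrac12\le t<1).$$

Thus $k(t)\le1/(1-t)$ throughout. Since (1.2) need not determine $h_i$, we require of Newton's corrections that

$$\|h_i\|\le\frac{B\|T(y_i)\|}{1-\theta k(\|y_i-y_0\|/a)}.\tag{2.1}$$

We shall see that such corrections exist whenever the denominator is positive. A correction of least norm, if there is one, is therefore among them. The convergence is called quadratic if $\|h_{i+1}\|\le C\|h_i\|^2$ for some $C$ and all large $i$.

THEOREM 1. *Let* (i), (ii) *and* (iii) *hold.*

(a) *If $\theta\le1/\sqrt8$, Newton's method* (1.2), (2.1) *started at $y_0$ is well defined and converges quadratically to a solution of* (1.1). *Moreover some solution satisfies* (1.3).

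(b) *If $\theta<\theta_0$, a number of steps of the iteration* (2.8), *depending only on $\theta$, leads to a point from which Newton's method converges quadratically to a solution in $S$.*

(c) *If $Z=c_0$ with its usual norm and $\theta<1/2$, then* (1.1) *has a solution in $S$.*

Call a map $F$ *admissible* if it is analytic on the open unit sphere of a Banach space, $\|F\|\le1$ there, and $F'(0)=0$. Put $y=y_0+ax$ and multiply $T$ by $B/a$. The equation becomes

$$G(x)\equiv Lx-\theta F(x)=0,\qquad\|x\|<1,\tag{2.2}$$

where $F$ is admissible and $L=B\,\delta T(y_0;\cdot)$. By (iii), every $z$ has a preimage under $L$ of norm at most $\|z\|$. We call such a preimage a *lift* of $z$. The proof rests on four lemmas.

LEMMA 2.1. *Let $F$ be admissible and $\|x\|\le t<1$. If $\|h\|\le1$ and $p,\tau\ge0$, then*

$$\|pF(x)+\tau F'(x)h\|\le\max_{0\le\gamma\le1}\,[\,p\gamma+\tau k(t)(1-\gamma^2)\,].\tag{2.3}$$

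*In particular $\|F'(x)\|\le k(t)$. Furthermore*

$$\|F(x)-F(0)\|\le\frac{t^2}{1-t^2},\tag{2.4}$$

*and, if $\|h\|<1-t$,*

$$\|F(x+h)-F(x)-F'(x)h\|\le\frac{\|h\|^2}{(1-t)(1-t-\|h\|)}.\tag{2.5}$$

By the Hahn–Banach theorem it suffices to treat an admissible scalar function $f$. We may suppose $f$ nonconstant, so that $|f|<1$. Cauchy's inequalities give (2.5), and also $|f'(x)h|\le1/(1-\|x\|)$ for $\|h\|\le1$. For a unit vector $u$, the function $f'(\zeta u)h$ therefore is bounded by $2$ for $|\zeta|\le1/2$. It vanishes at $\zeta=0$, so by Schwarz's lemma it is bounded there by $4|\zeta|$. Thus $|f'(x)h|\le k(t)$.

The function $(f-c)/(1-\bar cf)$ is admissible for each $|c|<1$. Applying the last estimate to it with $c=f(x)$, we get

$$|f'(x)h|\le k(t)\,(1-|f(x)|^2),$$

which proves (2.3). With $c=f(0)$ the same function vanishes to the second order at the origin. Hence

$$|f(x)-c|\le t^2|1-\bar cf(x)|\le t^2(1+|f(x)-c|),$$

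which proves (2.4).

The next lemma is the standard local result.

LEMMA 2.2. *Let $0<r<1$, $\beta=1-\theta k(r)>0$, and $C=\theta/(\beta(1-r)^2)$. Suppose that*

$$\|G(x)\|\le\beta\eta,\qquad C\eta<1,\qquad\|x\|+\frac{\eta}{1-C\eta}\le r.$$

*Then Newton's method started at $x$ is well defined and converges quadratically to a zero of $G$ of norm at most $r$.*

Let $v$ be any point with $q=\theta k(\|v\|)<1$. Given $z$, let $u_0$ be a lift of $z$ and $u_{j+1}$ a lift of $\theta F'(v)u_j$. Then $h=\sum u_j$ satisfies $G'(v)h=z$ and $\|h\|\le\|z\|/(1-q)$. So corrections obeying (2.1) exist.

The first correction has norm at most $\eta$. As long as $\|x\|+\sum_{j\le i}\|h_j\|\le r$, inequality (2.5) bounds the next residual by $\theta\|h_i\|^2/(1-r)^2$, whence $\|h_{i+1}\|\le C\|h_i\|^2$. By induction $\|h_i\|\le\eta(C\eta)^i$ for all $i$, and the assertion follows.

LEMMA 2.3. *Let $0\le t<t'<1$, $\|x\|\le t$ and $\|x'-x\|\le t'-t$. If $\tau$ is nonnegative, nondecreasing and continuously differentiable on $[t,t']$, then*

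$$\|\tau(t')F(x')-\tau(t)F(x)\|\le\int_t^{t'}\max_{0\le\gamma\le1}\,[\,\dot\tau(s)\gamma+\tau(s)k(s)(1-\gamma^2)\,]\,ds.\tag{2.6}$$

*If also $t'\le1/2$ and $0\le\mu\le\exp(-4(t'^2-t^2))$, then*

$$\|F(x')-\mu F(x)\|\le1-\mu.\tag{2.7}$$

Parametrize the segment from $x$ to $x'$ affinely by $s$ in $[t,t']$. Then $\|x(s)\|\le s$ and $\|\dot x(s)\|\le1$. Apply (2.3) to the derivative of $\tau(s)F(x(s))$ and integrate. This gives (2.6).

For $\tau(s)=\exp(4s^2)$ and $s\le1/2$ we have $\tau k=\dot\tau/2$, so the integrand equals $\dot\tau$. This gives the Harnack inequality (2.7) for the largest $\mu$. The other values of $\mu$ follow from $\|F(x)\|\le1$.

LEMMA 2.4. *There is a strictly increasing, continuously differentiable function $\tau$ on $[0,1-\theta_0]$ with $\tau(0)=0$, $\tau(1-\theta_0)=\theta_0$, and*

$$\dot\tau(t)\gamma+\frac{\tau(t)}{1-t}(1-\gamma^2)\le1,\qquad0\le\gamma\le1.$$

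For $t\le1/3$ take $\tau(t)=t$. The left side is then at most $\gamma+(1-\gamma^2)/2\le1$. For $t\ge1/3$ define $\tau$ parametrically by

$$1-t=\theta_0\,e^{4\varphi/5}(\cos\varphi+2\sin\varphi)^{-2/5},\qquad\tau=(1-t)\cos^2\varphi,\qquad\frac\pi4\ge\varphi\ge0.$$

At $\varphi=\pi/4$ we have $t=\tau=1/3$, by the definition of $\theta_0$. At $\varphi=0$ we have $t=1-\theta_0$ and $\tau=\theta_0$. Differentiation gives

$$\frac{d}{d\varphi}\log(1-t)=\frac{2\sin\varphi}{\cos\varphi+2\sin\varphi},\qquad\frac{d\tau}{dt}=2\sin\varphi\cos\varphi.$$

Thus $t$ and $\tau$ increase as $\varphi$ decreases, and the derivatives match at $t=1/3$. On this arc the left side of the required inequality equals $1-(\sin\varphi-\gamma\cos\varphi)^2$.

We turn to the proof of Theorem 1, beginning with (a). Put $b=1/\sqrt8<0.354$ and start Newton's method at $x_0=0$. Then $\|x_1\|\le b$ and $G(x_1)=\theta(F(0)-F(x_1))$, so that $\|G(x_1)\|\le b/7$ by (2.4). Since $1-\theta k(b)\ge1/2$, we have $\|x_2-x_1\|\le2b/7$ and $\|x_2\|\le9b/7<0.455$. By (2.5),

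$$\|G(x_2)\|\le\frac{0.354}{98\cdot0.646\cdot0.545}<0.0103.$$

In Lemma 2.2 take $r=1/2$ and $\eta=0.0353$. Then $\beta>0.292$, $C<4.85$, $\beta\eta>0.0103$ and $\eta/(1-C\eta)<0.043$. The lemma therefore applies at $x_2$.

To obtain (1.3), put $t_n=\theta\sqrt{n/(n+2)}$. We construct a new sequence with $x_0=0$ and

$$Lx_{n+1}=t_{n+1}F(x_n),\qquad\|x_{n+1}-x_n\|\le t_{n+1}-t_n.$$

Let $x_1$ be a lift of $t_1F(0)$. For $n\ge1$,

$$2\log\frac{t_{n+1}}{t_n}\ge1-\frac{t_n^2}{t_{n+1}^2}=\frac2{(n+1)(n+2)}=\frac{t_n^2-t_{n-1}^2}{\theta^2}\ge8(t_n^2-t_{n-1}^2).$$

Once $x_n$ is constructed, (2.7) thus applies to $x_{n-1}$ and $x_n$ with $\mu=t_n/t_{n+1}$. It gives

$$\|t_{n+1}F(x_n)-t_nF(x_{n-1})\|\le t_{n+1}-t_n.$$

Let $x_{n+1}-x_n$ be a lift of the vector on the left. The sequence converges to a zero of $G$ of norm at most $\theta$, which is (1.3).

For (b), take $\tau$ from Lemma 2.4 and define $\bar t<1-\theta_0$ by $\tau(\bar t)=\theta$. For a positive integer $N$ put $t_n=n\bar t/N$, $x_0=0$, and

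$$x_{n+1}=x_n+\big(\text{a lift of }\ \tau(t_n)F(x_n)-Lx_n\big),\qquad0\le n<N.\tag{2.8}$$

This is Graves's iteration [**5**] with the nonlinear term introduced gradually. We claim that

$$\|x_n\|\le t_n,\qquad\|\tau(t_n)F(x_n)-Lx_n\|\le\bar t/N.$$

Both inequalities hold for $n=0$. If they hold for $n$, then $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ and $Lx_{n+1}=\tau(t_n)F(x_n)$. The integrand in (2.6) is at most $1$ by Lemma 2.4, so they hold for $n+1$.

In particular $\|x_N\|\le\bar t$ and $\|G(x_N)\|\le\bar t/N$. With $r=1-\theta_0$ we have $\beta=1-\theta/\theta_0>0$. Lemma 2.2 applies at $x_N$, with $\eta=\bar t/(N\beta)$, as soon as $N$ exceeds a bound depending only on $\theta$.

For (c), choose $\rho$ and $q$ with $\theta<\rho<1/2$ and $4\rho^2<q<1$, and put $\sigma_i=\rho(1-q)q^i$ for $i\ge0$. Let $D_m$ be the set of $z=(z_1,z_2,\ldots)$ in $c_0$ with $\|z\|\le1$ and $z_j=0$ for $j>m$. Some finite subset of $D_m$ has a convex hull containing $(\theta/\rho)D_m$. Lifting its elements and taking their convex hull, we obtain a compact convex set $K(m)$, of vectors of norm at most $1$, with

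$$LK(m)\supset(\theta/\rho)D_m.$$

We choose integers $0=m_{-1}<m_0<m_1<\cdots$ inductively. The set $\Gamma_n=\sum_{0\le i<n}\sigma_iK(m_i)$ is compact, where $\Gamma_0=\{0\}$. Hence $F(\Gamma_n)$ is compact in $c_0$, and we can take $m_n$ so large that

$$|F_j(x)|\le(q-4\rho^2)q^n\qquad(x\in\Gamma_n,\ j>m_n).$$

The set $\Gamma=\sum_{i\ge0}\sigma_iK(m_i)$ is compact and convex, and its elements have norm at most $\rho$. Each $x$ in $\Gamma$ is within $\rho q^n$ of $\Gamma_n$. Since $k(\rho)=4\rho$, it follows that $|F_j(x)|\le q^{n+1}$ for $j>m_n$. This is also true for $n=-1$.

Fix $x$ in $\Gamma$ and put $v_j=q^{-n}F_j(x)$ for $m_{n-1}<j\le m_n$. Then $v^{(i)}=(v_1,\ldots,v_{m_i},0,\ldots)$ lies in $D_{m_i}$, and

$$\theta F(x)=\sum_{i\ge0}\sigma_i\,\frac\theta\rho\,v^{(i)}\in L\Gamma.$$

The correspondence $x\mapsto\{x'\in\Gamma:Lx'=\theta F(x)\}$ therefore has nonempty convex values and a closed graph. By the theorem of Bohnenblust and Karlin [**2**], such a correspondence of a compact convex subset of a Banach space into itself has a fixed point. This point solves (2.2), and Theorem 1 is proved.

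**3. A quadratic equation without solutions.** We next show that the constant in (c) cannot be increased.

THEOREM 2. *For every $\theta>1/2$ there is a continuous polynomial operator $T$ of degree two on $\ell^1$ into $c_0$ which satisfies* (i)–(iii) *with $BM/a=\theta$, and for which $\|T(y)\|$ has a positive lower bound on all of $\ell^1$.*

The linear part of this example and of the next is supplied by the following lemma.

LEMMA 3.1. *Let $Y_0\subset Y_1\subset\cdots$ be closed subspaces with dense union in a separable Banach space $Z$. Let $Y$ be the space of sequences $x=(\xi_0,\xi_1,\ldots)$ with $\xi_i\in Y_i$ and $\|x\|=\sum\|\xi_i\|<\infty$, and let $Lx=\sum\xi_i$. If $F$ is admissible on $Y$ into $Z$ and $\lambda>0$, then $L-\lambda F$ satisfies* (i)–(iii) *with $y_0=0$, $a=1$, $M=\lambda$, and any $B>1$. The same is true after composition with a linear map of $\ell^1$ onto $Y$ which carries the open unit sphere onto the open unit sphere.*

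Any $z$ is the sum of a series of elements of $\bigcup Y_i$ whose norms add up to at most $B\|z\|$. Since the spaces increase, these elements can be placed in distinct coordinates of a sequence $x$. This proves (iii), and the rest is immediate.

As $Y$ is separable, a map of $\ell^1$ onto $Y$ of the kind described exists. It does not increase norms, so it will suffice to construct our examples on $Y$.

To prove Theorem 2, let $J$ consist of a symbol $*$ and all pairs of integers $(n,m)$ with $0\le n<m$. Let $Z=c_0(J)$. Let $Y_i$ be the finite dimensional subspace supported by $*$ and the pairs with $m\le i$. For $x=(\xi_i)$ in $Y$ write

$$z=Lx,\qquad A_m=\sum_{i<m}\xi_i(*),\qquad R_m=\sum_{i\ge m}\xi_i(*),$$

and define the coordinates of $F(x)$ by

$$F_*=1,\qquad F_{(n,n+1)}=R_n^2,\qquad F_{(n,m+1)}=4A_m\,z(n,m)\quad(m>n).\tag{3.1}$$

Put $e_m=\sum_{i\ge m}\|\xi_i\|$. Then $|R_m|\le e_m$, $|z(n,m)|\le e_m$, and $|A_m|\le\|x\|-e_m$. Each coordinate with second index $m+1$ is therefore bounded both by $\|x\|^2$ and by $4\|x\|e_m$. Since $e_m\to0$, the map $F$ takes its values in $Z$. It is the sum of a constant and a bounded quadratic form, and it is admissible.

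Choose $\lambda$ with $1/2<\lambda<\theta$ and take $B=\theta/\lambda$. Choose $d$ with $0<d<\lambda/2$ and

$$p=4\lambda(\lambda-2d)>1.$$

Let $x$ be any element of $Y$ for which $\epsilon=\|Lx-\lambda F(x)\|<d$. The coordinate $*$ gives $|R_0|>\lambda-d>d$. As $R_m\to0$, there is a last index $n$ with $|R_n|>d$. For $m>n$ we have $|A_m|=|R_0-R_m|\ge\lambda-2d$. By (3.1) the numbers $u_m=|z(n,m)|$ satisfy

$$u_{n+1}\ge\lambda d^2-\epsilon,\qquad u_{m+1}\ge pu_m-\epsilon\quad(m>n).$$

If $u_{n+1}$ exceeded $\epsilon/(p-1)$, the second inequality would make $u_m-\epsilon/(p-1)$ grow geometrically. But $u_m\le\|z\|$. Hence $\lambda d^2-\epsilon\le\epsilon/(p-1)$. We conclude that

$$\|Lx-\lambda F(x)\|\ge\min\left\{d,\ \lambda d^2\,\frac{p-1}p\right\}$$

for every $x$ in $Y$. This proves Theorem 2.

**4. A universal equation.** The preceding example might suggest that $\theta^*=1/2$. The worst equation, however, loses its solutions sooner.

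THEOREM 3. *There are separable complex Banach spaces $Y,Z$, a linear map $L$ as in Lemma* 3.1, *and an admissible map $\Delta$ on $Y$ into $Z$, such that the operators $G_\lambda=L-\lambda\Delta$, $\lambda>0$, have the following properties.*

(a) *For $\lambda=0.493$ we have $\|G_\lambda(x)\|>10^{-8}$ whenever $\|x\|<1$.*

(b) *For every $\theta>1/\sqrt8$ there is a $\lambda<\theta$ such that $G_\lambda$ has no zero of norm at most $\theta$.*

(c) *If $G_\lambda$ has a zero $x$ in the open unit sphere, then every operator satisfying* (i)–(iii) *with $\theta\le\lambda$, between any complex Banach spaces, has a zero $\bar y$ with $\|\bar y-y_0\|\le a\|x\|$.*

*Consequently* (1.4) *holds, the constant $1/\sqrt8$ is best possible for* (1.3), *and $\theta^*$ is the supremum of the $\lambda$ for which $G_\lambda$ has a zero.*

The consequences follow from (a)–(c) and Theorem 1, because by Lemma 3.1 the operator $G_\lambda$ satisfies (i)–(iii) with every $\theta>\lambda$.

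The construction iterates Mujica's linearization of bounded analytic maps [**7**], adapted to the condition $F'(0)=0$. For a Banach space $X$, let $H(X)$ be the space of bounded analytic scalar functions $f$ on its open unit sphere with $f'(0)=0$, under the supremum norm. Let $\Delta(x)\in H(X)^*$ be evaluation at $x$, and let $E(X)$ be the closed linear span of these evaluations.

Clearly $\|\Delta(x)\|=1$. The estimates of Lemma 2.1 are uniform on the unit sphere of $H(X)$. They show that $\Delta$ is Fréchet differentiable, $\Delta'(x)h$ being the functional $f\mapsto f'(x)h$. Thus $\Delta$ is admissible, and $E(X)$ is separable if $X$ is. For any admissible $F$ on $X$, with values in any Banach space, the Hahn–Banach theorem gives

$$\Big\|\sum c_jF(x_j)\Big\|\le\Big\|\sum c_j\Delta(x_j)\Big\|$$

for all finite sums. Hence there is a unique linear map $\widehat F$ on $E(X)$ with $\|\widehat F\|\le1$ and $\widehat F\Delta=F$.

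Let $X_0=\{0\}$, so that $E(X_0)=\mathbb C$, and let $X_{n+1}=X_n\oplus E(X_n)$, normed by the sum of the norms. Let $Y$ be the $\ell^1$ sum of $E(X_0),E(X_1),\ldots$. Then $X_n$ is the subspace of $Y$ formed by the first $n$ summands; let $P_n$ be the coordinate projection onto it. Put $Z=E(Y)$, and from now on let $\Delta$ be the evaluation map of $Y$.

Restriction to $X_n$ and composition with $P_n$ both preserve admissibility. Therefore $E(X_n)$ is naturally isometric to the subspace

$$Y_n=\overline{\operatorname{span}}\,\{\Delta(x):x\in X_n,\ \|x\|<1\}\subset Z,$$

with which we identify it. The spaces $Y_n$ increase, and their union is dense because $\Delta(P_nx)\to\Delta(x)$. We are thus in the situation of Lemma 3.1, and $L$ is defined. For an admissible $F$ on $Y$, the definition of $Y_n$ shows that

$$\text{the restriction of }\widehat F\text{ to }Y_n\text{ depends only on the restriction of }F\text{ to }X_n.\tag{4.1}$$

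LEMMA 4.1. *If $\|x\|<1$, then $\|G_\lambda(x)\|\ge\lambda-\|x\|$. If $\|x\|=s+t<1$ with $s>0$ and $t\ge0$, and if $0\le\gamma<1$, then*

$$\|G_\lambda(x)\|\ge\lambda\,\frac{\gamma+4st}{1+4\gamma st}-\gamma t-s.\tag{4.2}$$

The first inequality follows from $\|L\|\le1$ and $\|\Delta(x)\|=1$. For the second, write $x=(\xi_i)$ and choose linear functionals $\ell_i$ on $Y_i$, of norm at most $1$, with $\ell_i(\xi_i)=\|\xi_i\|$. Since $t<\|x\|$, there are $n\ge0$ and $0\le\nu<1$ with

$$t=\sum_{i<n}\|\xi_i\|+\nu\|\xi_n\|.$$

For $x'=(\xi_i')$ in $Y$ put

$$A(x')=\sum_{i<n}\ell_i(\xi_i')+\nu\ell_n(\xi_n'),\qquad R(x')=(1-\nu)\ell_n(\xi_n')+\sum_{i>n}\ell_i(\xi_i').$$

Then $|A(x')|+|R(x')|\le\|x'\|$, while $A(x)=t$ and $R(x)=s$. Hence

$$f=\frac{\gamma+4AR}{1+4\gamma AR}$$

is admissible. Since $R$ vanishes on $X_n$, the function $f$ agrees there with the constant $\gamma$. By (4.1), $|\widehat f(\xi_i)|\le\gamma\|\xi_i\|$ for $i\le n$. Consequently

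$$|\widehat f(Lx)|\le\|x\|-(1-\gamma)\sum_{i\le n}\|\xi_i\|\le\gamma t+s.$$

Applying $\widehat f$ to $G_\lambda(x)$ and using $\widehat f(\Delta(x))=f(x)$, we obtain (4.2).

We can now prove Theorem 3. For (a), let $\lambda=0.493$ and distinguish three cases.

If $\|x\|\le0.49$, then $\|G_\lambda(x)\|\ge0.003$.

If $0.49\le\|x\|\le0.5075$, take $\gamma=1/3$ and $s=0.07$. The right side of (4.2) decreases in $t$, its derivative being at most $4\lambda s-\gamma<0$. Since $t\le0.4375$,

$$\|G_\lambda(x)\|\ge0.493\cdot\frac{1.3675}{3.1225}-\frac{0.4375}3-0.07>0.21590-0.21584=6\cdot10^{-5}.$$

If $0.5075\le\|x\|<1$, take $\gamma=0$ and $s=0.0002$. Then $t\ge0.5073$ and

$$\|G_\lambda(x)\|\ge s(4\lambda t-1)\ge0.0002\cdot0.0003956>10^{-8}.$$

For (b) we may suppose $\theta<1$, in view of (a). As $8\theta^2>1$, there is a $t$ with $0<t<\theta$ and $4t(t+\theta)>1$. Put $s=\theta-t$ and $w=4st$. Then $w(t+\theta)>s$, that is, $t(1+w)>\theta(1-w)$. For $\lambda=\theta$ the right side of (4.2) equals

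$$(1-\gamma)\left(t-\theta\,\frac{1-w}{1+\gamma w}\right),$$

which is positive for some $\gamma<1$.

Keep $t$ and $\gamma$ fixed. By continuity there is a $\lambda$ with $t<\lambda<\theta$ for which the right side of (4.2) is positive for all $s$ in $[\lambda-t,\theta-t]$. Then $G_\lambda$ has no zero with $\lambda\le\|x\|\le\theta$. By the first part of Lemma 4.1 it has none with $\|x\|<\lambda$.

For (c), let $x=(\xi_i)$ satisfy $\sum\xi_i=\lambda\Delta(x)$, and choose the functionals $\ell_i$ as above. Write the given equation in the form (2.2), say $L_1v=\theta F(v)$, with $v$ in a Banach space $V$. Replacing $F$ by $(\theta/\lambda)F$, we may assume that $\theta=\lambda$.

We choose vectors $v_0,v_1,\ldots$ in $V$, of norm at most $1$, inductively. Given those with index less than $n$, put

$$U_nx'=\sum_{i<n}\ell_i(\xi_i')v_i,\qquad x'=(\xi_i')\in Y.$$

Then $\|U_n\|\le1$, so $F_n=F\circ U_n$ is admissible and $\|\widehat F_n\xi_n\|\le\|\xi_n\|$. By taking a lift we find $v_n$ with $\|v_n\|\le1$ and

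$$\|\xi_n\|\,L_1v_n=\widehat F_n\xi_n.$$

Finally let $Ux'=\sum_{i\ge0}\ell_i(\xi_i')v_i$ and $\Phi=F\circ U$. The admissible map $\Phi$ agrees with $F_n$ on $X_n$, so $\widehat\Phi\xi_n=\widehat F_n\xi_n$ by (4.1). Therefore

$$L_1Ux=\sum_n\|\xi_n\|\,L_1v_n=\widehat\Phi\Big(\sum_n\xi_n\Big)=\lambda\widehat\Phi(\Delta(x))=\lambda F(Ux).$$

Thus $Ux$ solves the given equation, and $\|Ux\|\le\|x\|$. This completes the proof.

## References

1. A. V. Arutyunov, *Covering mappings in metric spaces and fixed points*, Doklady Mathematics vol. 76 (2007) pp. 665–668.

2. H. F. Bohnenblust and S. Karlin, *On a theorem of Ville*, Contributions to the Theory of Games, Annals of Mathematics Studies, no. 24, 1950, pp. 155–160.

3. F. Bracci, M. Levenshtein, S. Reich and D. Shoikhet, *Growth estimates for the numerical range of holomorphic mappings and applications*, arXiv:1502.07896.

4. C. J. Earle and R. S. Hamilton, *A fixed point theorem for holomorphic mappings*, Proc. Sympos. Pure Math. vol. 16 (1970) pp. 61–65.

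5. L. M. Graves, *Some mapping theorems*, Duke Math. J. vol. 17 (1950) pp. 111–114.

6. L. A. Harris, *On the size of balls covered by analytic transformations*, Monatsh. Math. vol. 83 (1977) pp. 9–23.

7. J. Mujica, *Linearization of bounded holomorphic mappings on Banach spaces*, Trans. Amer. Math. Soc. vol. 324 (1991) pp. 867–887.

8. B. Polyak and A. Tremba, *New versions of Newton method: step-size choice, convergence domain and under-determined equations*, arXiv:1703.07810.

9. M. L. Stein, *Sufficient conditions for the convergence of Newton's method in complex Banach spaces*, Proc. Amer. Math. Soc. vol. 3 (1952) pp. 858–863.

10. O. Zubelevich, *Coincidence points of mappings in Banach spaces*, arXiv:1804.10501.
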